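\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Assumption}{\bf Assumption}
\newtheorem{Lemma}{\bf Lemma}
\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Remark}{\bf Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Leader-Following Consensus and Rate-Optimal Learning for Unknown Euler-Lagrange Systems on the Torus under Directed Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive distributed observer approach solves the leader-following consensus problem for Euler-Lagrange systems with finitely many unknown parameters. In this paper, the inertia matrix and the potential of each follower are arbitrary unknown functions of Sobolev class $H^r$ on the $n$-torus, where $n\ge2$ and $r>n/2+2$ is an integer. Measurements are exact, and the network is directed and jointly connected. We give an infinite dimensional control law with fixed gains that achieves consensus with any linear leader having bounded velocity and no exponentially growing mode. For an explicit leader made of a ramp and $\lceil n/2\rceil$ sinusoids, each follower also learns its entire Lagrangian, with $C^1$ error $O(t^{-(r-1-n/2)/(n-1)})$. No estimator has a better worst-case rate along any motion of bounded speed. The proof rests on an excitation inequality whose constants do not depend on the number of parameters. For the same leader and the full trigonometric polynomial model with $p$ parameters, the usual adaptive law with a suitable gain converges at an exponential rate of order at least $1/(p\log p)$. For a given feedback gain, no reference and no adaptation gain can raise its linearized rate above order $1/p$.
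\end{abstract}

\section{Introduction}

In the leader-following consensus problem, a group of agents must reproduce the motion of a leader although each agent hears only from its neighbors. Euler-Lagrange (EL) agents, such as manipulators, usually have to do so without knowing their own dynamics. The problem was treated for static networks in \cite{ChungSlotine}, \cite{MeiRenMa}, and for jointly connected switching networks in \cite{CaiHuang14}, \cite{CaiHuang16}. Liu and Huang \cite{LiuHuang} extended the adaptive distributed observer design of \cite{CaiHuang16} to directed networks and to leaders that contain a ramp. Later work has considered uncertain leaders \cite{WangHuang} and, for linear agents, exponentially unstable ones \cite{ChenLiuHuang}.

The design in \cite{LiuHuang} is built on the adaptive law of Slotine and Li \cite{SlotineLi}, and it has two limitations. First, the dynamics must lie in a known finite dimensional model. Second, nothing is said about whether the followers learn their dynamics, or how fast.

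Uniform parameter convergence is known to be equivalent to persistent excitation of the regressor along the reference \cite{Loria}. For linear plants, this can be read from the spectrum of the reference \cite{BoydSastry}, and nonlinearities help in some other classes of plants \cite{LinKan}. For mechanical systems, the structurally identifiable parameters are understood \cite{Wensing}, but exciting references are usually found numerically for one fixed model \cite{Swevers}. The lack of simple conditions on the reference is pointed out in \cite{Culbertson}. Less is known without a finite model. Neural adaptive controllers learn the dynamics near a periodic orbit \cite{WangHill}. The nonparametric law of Boffi, Tu and Slotine \cite{Boffi}, which is the work closest to ours, achieves tracking and interpolates the unknown dynamics along the trajectory. Lagrangians can also be recovered from scattered data that fill a region of the state space \cite{Offen}. However, the positions and velocities of a follower need not fill any such region.

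In this paper, we show that the ramp admitted in \cite{LiuHuang} overcomes both limitations when the $n\ge2$ coordinates are angles with unlimited rotation and the measurements are exact. We obtain four results.
\begin{enumerate}
\item Take any sum of sinusoids with linearly independent joint accelerations, and add almost any ramp. The resulting motion excites the trigonometric polynomial models of all degrees $D$ with one and the same condition number. For an explicit ramp, a window of length $O(D^{n-1})$ is enough (Theorem~\ref{th:excite}).
\item For Lagrangians of class $H^r$, with $r>n/2+2$ an integer, a distributed law that uses recorded data achieves consensus. With the explicit leader, both the tracking error and the $C^1$ error of the learned Lagrangian are $O(t^{-(r-1-n/2)/(n-1)})$ (Theorem~\ref{th:main}).
\item With the same leader, and for the full trigonometric polynomial model with $p$ parameters, the law of \cite{LiuHuang} itself can be tuned to converge at an exponential rate of order at least $1/(p\log p)$ (Theorem~\ref{th:finite}).
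\item The learning rate in 2) is optimal in the worst case over all estimators and all motions of bounded speed. The rate in 3) is within a factor of order $\log p$ of the best linearized rate for the given feedback gain. Among the leaders of \cite{LiuHuang} whose steady state distinguishes all smooth Lagrangians, the explicit one has the least order (Theorem~\ref{th:lower}).
\end{enumerate}

Several ingredients come from elsewhere. The observer is that of \cite{CaiHuang16}, \cite{LiuHuang}. Adaptation in a Hilbert space follows \cite{Boffi}, and the use of recorded data follows concurrent learning \cite{Chowdhary}. The form of inequality (\ref{eq:sampling}) below is modeled on sampling inequalities for scattered data \cite{Narcowich}, and the length $D^{n-1}$ is familiar from sampling scalar polynomials along curves \cite{Ehler}. The difficulty here is that the Lagrangian is not sampled. One sees only the $n$ torques, which mix $n(n+1)/2+1$ unknown functions and their derivatives. For the explicit leader, one sees them only on an $n$ dimensional surface in the $3n$ dimensional space of positions, velocities and accelerations.

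The following notation is used. $|\cdot|$ is the Euclidean or Frobenius norm, and $\TT^n=\RR^n/2\pi\ZZ^n$. For $f(x)=\sum_{k\in\ZZ^n}f^{(k)}e^{\ii k^Tx}$, we put $\|f\|_\ell^2=\sum_k(1+|k|^2)^\ell|f^{(k)}|^2$. We say that $f$ has degree at most $D$ if $f^{(k)}=0$ for $|k|_\infty>D$, where $D$ is always a positive integer. A trigonometric sum is a finite sum $g(t)=\sum_l g_le^{\ii\lambda_lt}$ with real $\lambda_l$, and $\langle g\rangle$ is its mean over $\RR$. For an interval $\cI$ of length $|\cI|$, we put $[g]_\cI^2=|\cI|^{-1}\int_\cI|g|^2dt$. The relation $a\lesssim b$ means $a\le cb$, where $c$ does not depend on $D$, on time, or on the function being estimated. The relation $a\asymp b$ means $a\lesssim b\lesssim a$. Three standard inequalities are collected in the Appendix.

\section{Problem Formulation and Assumptions}

The followers are the EL systems
\begin{equation}\label{eq:plant}
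M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+\nabla U_i(q_i)=\tau_i,\qquad i=1,\ldots,N,
\end{equation}
where $q_i\in\RR^n$, $n\ge2$. The inertia matrix $M_i$ and the potential $U_i$ are $2\pi$-periodic in each coordinate, and $C_i$ is formed from the Christoffel symbols of $M_i$. Fix an integer $r>n/2+2$, and put
\[
\kappa=r-1-n/2>1 .
\]
Let $\cH^r$ be the real Hilbert space of pairs $\Theta=(M,U)$ on $\TT^n$ with $M$ symmetric, $U$ of zero mean, and $\|\Theta\|_r<\infty$. It embeds in $C^2$. Let $\cH_D$ be the subspace of pairs of degree at most $D$. Its dimension $p$ satisfies $p\asymp D^n$. The unknown of follower $i$ is the whole pair $\Theta_i=(M_i,U_i)$. The two usual properties of EL systems take the following form.

\textbf{\emph{Property 1:}} $\dot M_i=C_i+C_i^T$.

\textbf{\emph{Property 2:}} The formula $Y(q,\dot q,x,y)\Theta=M(q)x+C(q,\dot q)y+\nabla U(q)$ defines a known linear operator $Y:\cH^r\to\RR^n$. For $(\dot q,x,y)$ in a bounded set, $|Y\Theta|\lesssim\|\Theta\|_{C^1}$, and $Y$ is Lipschitz in its four arguments in the operator norm.

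The torque that a pair $\Theta$ requires along a motion $q(t)$ is
\begin{equation}\label{eq:torque}
\cT_q\Theta=Y(q,\dot q,\ddot q,\dot q)\Theta=\frac{d}{dt}\big(M(q)\dot q\big)-\frac12\nabla_q\big(\dot q^TM(q)\dot q\big)+\nabla U(q).
\end{equation}

The leader is a fixed solution of
\begin{equation}\label{eq:leader}
\dot v=Sv,\qquad q_0=C_0v,\qquad v\in\RR^m .
\end{equation}
The network switches, with a positive dwell time, among finitely many weighted digraphs on the nodes $0,1,\ldots,N$. Node $0$ is the leader. The weight $a_{ij}(t)$ is positive if agent $i$ receives from agent $j$ at time $t$, and is zero otherwise. A control law is distributed if follower $i$ uses only what it receives and its own past and present $q_i,\dot q_i,\tau_i$, which are measured exactly. As in \cite{LiuHuang}, the followers know $C_0$.

\textbf{\emph{Problem Description:}} Design a distributed control law, with estimates $\hat\Theta_i(t)$, under which every solution exists for all $t\ge0$ and
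\begin{align}
&q_i(t)-q_0(t)\to0,\qquad \dot q_i(t)-\dot q_0(t)\to0,\label{eq:consensus}\\
&\|\hat\Theta_i(t)-\Theta_i\|_{C^1}\to0,\qquad i=1,\ldots,N.\label{eq:learning}
\end{align}
Determine also the best possible rate in (\ref{eq:learning}).

By Property 2, the error in (\ref{eq:learning}) bounds the error of the predicted torque on every motion of bounded velocity and acceleration, and not only on the motion of the leader. We use the following assumptions.

\begin{Assumption}\label{as:leader}
The spectrum of $S$ lies in the closed left half plane, and $\dot q_0$ is bounded.
\end{Assumption}

\begin{Assumption}\label{as:plant}
For each $i$, $\Theta_i\in\cH^r$ and $M_i$ is everywhere positive definite.
\end{Assumption}

\begin{Assumption}\label{as:graph}
The time axis can be cut into consecutive intervals of bounded length, with switching instants as endpoints, over each of which the union of the digraphs has a path from node $0$ to every follower.
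\end{Assumption}

The entries of $\dot q_0$ are bounded sums of products of polynomials and exponentials. Hence, up to a term that decays exponentially with all its derivatives, $q_0$ equals its \emph{steady state}
\[
\bar q(t)=\omega t+h(t),
\]
where $\omega\in\RR^n$ and $h$ is a real trigonometric sum. Put $b=\dot{\bar q}$. Let $\mathcal F$ be the complex span of the monomials of degree at most two in the entries of $b$ and $\dot b$. It is a finite dimensional space of trigonometric sums.

\begin{Assumption}\label{as:acc}
The $n$ entries of $\ddot h$ are linearly independent functions.
\end{Assumption}

\begin{Assumption}\label{as:sweep}
There are $\chi\ge1$ and $c_0\ge1$ such that, for every $D$, every interval $\cI$ with $|\cI|\ge c_0D^\chi$, and all $F^{(k)}\in\mathcal F$,
\begin{equation}\label{eq:sweep}
\Big[\sum_{|k|_\infty\le D}F^{(k)}e^{\ii k^T\bar q}\Big]_\cI^2\asymp\sum_{|k|_\infty\le D}\big\langle|F^{(k)}|^2\big\rangle .
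\end{equation}
\end{Assumption}

\begin{Remark}
Assumptions \ref{as:leader} and \ref{as:graph} are those of \cite{LiuHuang} on the leader and the network. Assumptions \ref{as:acc} and \ref{as:sweep} concern the leader alone and are needed only for learning. Lemma~\ref{le:ramp} verifies Assumption~\ref{as:sweep} for almost every ramp, and gives explicit ramps with $\chi=n-1$.
\end{Remark}

\section{Main Results}

We begin with the adaptive distributed observer of \cite{CaiHuang16}, \cite{LiuHuang}:
\begin{equation}\label{eq:observer}
\dot S_i=\mu_1\sum_{j=0}^Na_{ij}(t)(S_j-S_i),\qquad
\dot\eta_i=S_i\eta_i+\mu_2\sum_{j=0}^Na_{ij}(t)(\eta_j-\eta_i),
\end{equation}
where $S_0=S$, $\eta_0=v$ and $\mu_1,\mu_2>0$. For a constant $\alpha>0$, put
\[
\epsilon_i=C_0S_i\eta_i-\dot{\bar q}+\alpha(C_0\eta_i-\bar q).
\]
We need Lemma 1 of \cite{LiuHuang} with an exponential rate.

\begin{Lemma}\label{le:observer}
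Under Assumptions \ref{as:leader} and \ref{as:graph}, there is $\lambda_0>0$ such that $|\epsilon_i|+|\dot\epsilon_i|\le ce^{-\lambda_0t}$ for every solution of (\ref{eq:observer}). The constant $c$ is uniform over bounded sets of initial states.
\end{Lemma}

\begin{Proof}
Let $H(t)$ be the Laplacian of the network with row and column $0$ deleted. By \cite[Lemma 2 and Corollary 4]{SuHuang}, as quoted in \cite{LiuHuang}, the linear systems with matrices $-\mu_1H(t)\otimes I_m$ and $A(t)=I_N\otimes S-\mu_2H(t)\otimes I_m$ are uniformly exponentially stable. Hence the block diagonal matrix $\tilde S$ with blocks $S_i-S$ decays exponentially. The stacked error $\tilde\eta$, with blocks $\eta_i-v$, satisfies
\[
\dot{\tilde\eta}=(A+\tilde S)\tilde\eta+\tilde S(\mathbf 1_N\otimes v).
\]
Since $\tilde S$ is integrable, Gronwall's inequality shows that $A+\tilde S$ is exponentially stable at the rate of $A$. The last term decays exponentially because $v$ grows at most polynomially. Thus $\tilde S$, $\tilde\eta$ and their derivatives decay exponentially. The claim follows from $S_i\eta_i-\dot v=(S_i-S)v+S_i(\eta_i-v)$ and the decay of $q_0-\bar q$.
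\end{Proof}

Next, we identify ramps that satisfy Assumption~\ref{as:sweep}.

\begin{Lemma}\label{le:ramp}
(a) For every trigonometric sum $h$, there is $\chi$ such that Assumption~\ref{as:sweep} holds for almost every $\omega\in\RR^n$.

(b) Suppose that the positive frequencies of $h$ are among $\nu,2\nu,\ldots,d\nu$. Let $\omega=\nu\,\mathrm{col}(\beta,J)$, where $J$ is an integer with $J>4d$ and $J\nu>\max|\dot h_n|$, and where $\beta\in\RR^{n-1}$ satisfies, for some $c>0$,
\begin{equation}\label{eq:dioph}
\mathrm{dist}(k^T\beta,\ZZ)\ge c|k|^{-(n-1)},\qquad 0\ne k\in\ZZ^{n-1}.
\end{equation}
Then Assumption~\ref{as:sweep} holds with $\chi=n-1$.
\end{Lemma}

\begin{Proof}
(a) Let $\boldsymbol\nu\in\RR^d$, $d\ge1$, list the positive frequencies of $h$ (any one number if $h$ is constant), and put $a=n+d+1$. For $k\ne0$, the $\omega$ in a fixed box with $|k^T\omega+l^T\boldsymbol\nu|<\varepsilon$ form a set of measure $O(\varepsilon)$. Summing over $k$ and $l$ shows that almost every $\omega$ satisfies
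\[
|k^T\omega+l^T\boldsymbol\nu|\gtrsim(|k|+|l|)^{-a},\qquad 0\ne k\in\ZZ^n,\ l\in\ZZ^d .
\]
Take a basis $g_j$ of $\mathcal F$ that is orthonormal for the mean, and let $g=g_j\overline{g_{j'}}$. For $k\neq0$, we have $e^{\ii k^Th(t)}g(t)=G(\boldsymbol\nu t)$ for a smooth function $G$ on $\TT^d$ with $\|G\|_{a+d}\lesssim|k|^{a+d}$. Integrating its Fourier series term by term gives
\[
\Big|\int_\cI e^{\ii k^T\bar q}g\,dt\Big|\lesssim\sum_l|G^{(l)}|\,(|k|+|l|)^a\lesssim|k|^{2a+d}.
\]
Also, $\int_\cI g\,dt=|\cI|\langle g\rangle+O(1)$. There are $O(D^n)$ functions $g_je^{\ii k^T\bar q}$ with $|k|_\infty\le D$. Hence their Gram matrix for $[\cdot]_\cI$ differs from the identity by $O(D^{2a+d+n}/|\cI|)$ in norm. This proves (\ref{eq:sweep}) with $\chi=2a+d+n$ and $c_0$ large.

(b) Rescale time so that $\nu=1$. The elements of $\mathcal F$ are then trigonometric polynomials of degree at most $2d$. It suffices to treat an interval made of $R$ full periods, since any long interval lies between two such intervals of comparable length. Split $k=(k',k_n)$ and $\bar q=(\bar q',\bar q_n)$, and put
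\[
G_{k'}(y,t)=\sum_{k_n}F^{(k',k_n)}(t)e^{\ii k_ny}.
\]
Since $\bar q(t+2\pi j)=\bar q(t)+2\pi j\,\mathrm{col}(\beta,J)$, the sum on the left of (\ref{eq:sweep}), at time $t+2\pi j$, equals
\[
\sum_{k'}G_{k'}(\bar q_n(t),t)\,e^{\ii k'^T\bar q'(t)}\,e^{2\pi\ii jk'^T\beta}.
\]
By (\ref{eq:dioph}), the numbers $k'^T\beta$ are separated modulo $1$ by some $\Delta\gtrsim D^{1-n}$. For $R\ge2/\Delta$, apply (\ref{eq:MV}) at each $t$ and integrate over one period. The left side of (\ref{eq:sweep}) is then comparable to
\begin{equation}\label{eq:oneperiod}
\sum_{k'}\int_0^{2\pi}|G_{k'}(\bar q_n(t),t)|^2dt .
\end{equation}

We have $\dot{\bar q}_n\asymp1$, and $\bar q_n$ increases by $2\pi J$ per period. Define $t_j(y)$ by $\bar q_n(t_j(y))=y+2\pi j$, for $j=1,\ldots,J$ and $y\in[0,2\pi]$. These $J$ times depend continuously on $y$ and are distinct modulo $2\pi$. A nonzero trigonometric polynomial $g$ of degree at most $2d$ has at most $4d<J$ zeros per period. By compactness, $\sum_j|g(t_j(y))|^2\asymp\langle|g|^2\rangle$, uniformly in $g$ and $y$. The substitution $y=\bar q_n(t)$ now shows that the $k'$th term of (\ref{eq:oneperiod}) is comparable to
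\[
\int_0^{2\pi}\sum_{j=1}^J|G_{k'}(y,t_j(y))|^2dy\asymp\int_0^{2\pi}\big\langle|G_{k'}(y,\cdot)|^2\big\rangle dy=2\pi\sum_{k_n}\big\langle|F^{(k',k_n)}|^2\big\rangle .
\]
Summing over $k'$ gives (\ref{eq:sweep}).
\end{Proof}

\begin{Remark}\label{re:explicit}
The vector $\beta=\mathrm{col}(2^{1/n},\ldots,2^{(n-1)/n})$ satisfies (\ref{eq:dioph}). Indeed, let $l$ be the integer nearest to $k^T\beta$. Then $k^T\beta-l$ is a nonzero algebraic integer in $\mathbb Q(2^{1/n})$. The product of its $n$ conjugates is a nonzero integer, and each of the other $n-1$ conjugates is $O(|k|)$. Thus, with $d=\lceil n/2\rceil$, the signal
\begin{equation}\label{eq:explicit}
q_0(t)=t\,\mathrm{col}\big(2^{1/n},\ldots,2^{(n-1)/n},\,4d+1\big)+\mathrm{col}(\cos t,\sin t,\cos2t,\sin2t,\ldots),
\end{equation}
where the last vector is cut off after $n$ entries, satisfies Assumptions \ref{as:leader}, \ref{as:acc} and \ref{as:sweep} with $\chi=n-1$. It is generated by a leader of order $2d+2$.
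\end{Remark}

The next lemma uses the Lagrangian form of the torque. By (\ref{eq:torque}), $\cT_{\bar q}\Theta=\sum_kF^{(k)}e^{\ii k^T\bar q}$, where
\begin{equation}\label{eq:mode}
F^{(k)}=M^{(k)}\dot b+\ii(k^Tb)M^{(k)}b-\frac{\ii}{2}\big(b^TM^{(k)}b\big)k+\ii U^{(k)}k .
\end{equation}
The entries of $F^{(k)}$ belong to $\mathcal F$.

\begin{Lemma}\label{le:mode}
Under Assumption~\ref{as:acc}, uniformly in $k\in\ZZ^n$ and $\Theta\in\cH^r$,
\[
\big\langle|F^{(k)}|^2\big\rangle\asymp(1+|k|^2)\big(|M^{(k)}|^2+|U^{(k)}|^2\big).
\]
\end{Lemma}

\begin{Proof}
For $k=0$, we have $U^{(0)}=0$ and $F^{(0)}=M^{(0)}\ddot h$, so the claim follows from Assumption~\ref{as:acc}. For $k\ne0$, we have $F^{(k)}=|k|\,\Psi(1/|k|,k/|k|,M^{(k)},U^{(k)})$, where
\[
\Psi(\varepsilon,u,P,z)=\varepsilon P\dot b+\ii(u^Tb)Pb-\frac{\ii}{2}(b^TPb)u+\ii zu .
\]
Let $\varepsilon$ range over $[0,1]$ and $u$ over the real unit vectors. Let $P$ be complex symmetric and $z$ complex, with $|P|^2+|z|^2=1$. This set is compact, $\langle|\Psi|^2\rangle$ is continuous on it, and $\Psi$ is linear in $(P,z)$. It therefore suffices to show that $\Psi\equiv0$ forces $P=0$ and $z=0$, including when $\varepsilon=0$.

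We use the following fact. If $g$ is a real nonconstant trigonometric sum, $y$ is a trigonometric sum, and $\varepsilon\dot y+\ii gy$ is constant, then $y=0$. To see this, let $\pm\nu$, $\nu>0$, be the extreme frequencies of $g$. If $y\ne0$ has extreme frequencies $\lambda_-\le\lambda_+$, then $gy$ contains the two distinct frequencies $\lambda_--\nu$ and $\lambda_++\nu$. Neither occurs in $\dot y$, so the sum is not constant.

Suppose that $\Psi\equiv0$. By Assumption~\ref{as:acc}, $g=u^Tb$ is nonconstant. For a real vector $w\perp u$, the function $y=w^TPb$ satisfies $\varepsilon\dot y+\ii gy=0$, and so it vanishes. Hence $Pb=yu$ for a scalar trigonometric sum $y$, and $b^TPb=gy$. The equation $\Psi\equiv0$ becomes
\[
\varepsilon\dot y+\frac{\ii}{2}gy=-\ii z .
\]
The same fact gives $y=0$, and then $z=0$. Finally, $Pb\equiv0$ implies $P\ddot h\equiv0$, so $P=0$.
\end{Proof}

A follower only approaches the leader, and its Lagrangian need not have finite degree. The following bound handles both points.

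\begin{Lemma}\label{le:upper}
Under Assumption~\ref{as:sweep}, let $|\cI|\ge c_0D^\chi$, and let $q$ be continuous with $|q-\bar q|\le1/D$ on $\cI$. Then, for every function $f$ on $\TT^n$ with $\|f\|_{r-1}<\infty$,
\[
[f(q)]_\cI\lesssim\|f\|_0+D^{1-r}\|f\|_{r-1}.
\]
In particular, $[f(q)]_\cI\lesssim\|f\|_0$ if $f$ has degree at most $D$.
\end{Lemma}

\begin{Proof}
The kernel $\sum_{|k|_\infty\le D}e^{\ii k^T(x-x_0)}$ is at least $((2D+1)\cos1)^n$ on the ball $|x-x_0|\le1/D$. Applying (\ref{eq:sweep}) to it shows that $\bar q$ spends a fraction $O(D^{-n})$ of $\cI$ in any such ball of $\TT^n$. Divide $\TT^n$ into $D^n$ equal cubes $Q$. The $1/D$-neighborhood of a cube is covered by boundedly many such balls, so $q$ spends a fraction $O(D^{-n})$ of $\cI$ in each cube. Thus $[f(q)]_\cI^2\lesssim D^{-n}\sum_Q\max_Q|f|^2$, and (\ref{eq:sobolev}) gives the claim.
\end{Proof}

We can now state the excitation inequality.

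\begin{Theorem}\label{th:excite}
Under Assumptions \ref{as:leader}, \ref{as:acc} and \ref{as:sweep}, there is $\delta\in(0,1]$ with the following property. Let $D$ be arbitrary, let $|\cI|\ge c_0D^\chi$, and let $q$ be a motion with Lipschitz velocity such that
\begin{equation}\label{eq:close}
D|q-\bar q|+|\dot q-\dot{\bar q}|+|\ddot q-\ddot{\bar q}|\le\delta
\end{equation}
almost everywhere on $\cI$. Then
\begin{align}
\|\Theta\|_1&\asymp[\cT_q\Theta]_\cI&&\text{for all }\Theta\in\cH_D,\label{eq:frame}\\
\|\Theta\|_1&\lesssim[\cT_q\Theta]_\cI+D^{1-r}\|\Theta\|_r&&\text{for all }\Theta\in\cH^r.\label{eq:sampling}
\end{align}
The constants depend only on $\bar q$ and $r$.
\end{Theorem}

\begin{Proof}
For $q=\bar q$, relation (\ref{eq:frame}) follows from (\ref{eq:sweep}), (\ref{eq:mode}) and Lemma~\ref{le:mode}. In general, put $f=(M,\nabla M,\nabla U)$. The torque $\cT_q\Theta$ is linear in $f(q)$, with coefficients that are polynomials in the bounded vectors $\dot q,\ddot q$. Hence $|\cT_q\Theta|\lesssim|f(q)|$ and
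\[
|\cT_q\Theta-\cT_{\bar q}\Theta|\lesssim\delta|f(\bar q)|+\frac{\delta}{D}\int_0^1\big|\nabla f\big(\bar q+\vartheta(q-\bar q)\big)\big|\,d\vartheta .
\]
If $\Theta\in\cH_D$, then $\|\nabla f\|_0\lesssim D\|\Theta\|_1$, and Lemma~\ref{le:upper} gives $[\cT_q\Theta-\cT_{\bar q}\Theta]_\cI\lesssim\delta\|\Theta\|_1$. This proves (\ref{eq:frame}) for a small $\delta$ independent of $D$.

For $\Theta\in\cH^r$, let $\Theta'\in\cH_D$ be its Fourier truncation and $\Theta''=\Theta-\Theta'$. Then $\|\Theta''\|_1\le D^{1-r}\|\Theta\|_r$, and Lemma~\ref{le:upper} gives $[\cT_q\Theta'']_\cI\lesssim D^{1-r}\|\Theta\|_r$. Applying (\ref{eq:frame}) to $\Theta'$ yields (\ref{eq:sampling}).
\end{Proof}

\begin{Remark}
In a basis of $\cH_D$ that is orthonormal for $\|\cdot\|_1$, relation (\ref{eq:frame}) reads
\[
c_1I_p\le\frac1{|\cI|}\int_\cI Y^TY\,dt\le c_2I_p .
\]
This is persistent excitation with $c_1,c_2$ independent of $p$. Enlarging the model therefore does not amplify errors in the recorded torque. If that error is $w$, the last paragraph of the proof shows that the least squares fit $\hat\Theta\in\cH_D$ satisfies $\|\hat\Theta-\Theta\|_1\lesssim[w]_\cI+D^{1-r}\|\Theta\|_r$.
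\end{Remark}

We turn to the control law. As in \cite{LiuHuang}, put
\[
\dot q_{ri}=C_0S_i\eta_i-\alpha(q_i-C_0\eta_i),\qquad s_i=\dot q_i-\dot q_{ri},\qquad Y_i=Y(q_i,\dot q_i,\ddot q_{ri},\dot q_{ri}).
\]
Let $K_i$ be any symmetric positive definite matrix, and let $Y_i^*$ be the adjoint of $Y_i$ in $\cH^r$. Define
\begin{align}
\tau_i&=-K_is_i+Y_i\hat\Theta_i,\label{eq:control}\\
\dot{\hat\Theta}_i&=-Y_i^*s_i,\qquad\hat\Theta_i\in\cH^r.\label{eq:update}
\end{align}
At each integer time $j\ge1$, the estimate is corrected by
\begin{equation}\label{eq:reset}
\hat\Theta_i(j)=\Pi_{ij}\,\hat\Theta_i(j^-),
\end{equation}
where $\Pi_{ij}$ is the orthogonal projection of $\cH^r$ onto the closed affine subspace
\[
\Big\{\Theta:\ \int_0^t\big(\cT_{q_i}\Theta-\tau_i\big)\,dt'=0\ \text{ for all }t\in[0,j]\Big\}.
\]
This subspace contains $\Theta_i$. By (\ref{eq:torque}), it is described by $q_i,\dot q_i,\tau_i$ without any acceleration. Our main result is the following.

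\begin{Theorem}\label{th:main}
Under Assumptions \ref{as:leader} to \ref{as:graph}, the distributed control law (\ref{eq:observer}), (\ref{eq:control})--(\ref{eq:reset}) achieves (\ref{eq:consensus}) from every initial condition, with bounded velocities and torques. If Assumptions \ref{as:acc} and \ref{as:sweep} also hold, then, for all $t\ge0$,
\begin{equation}\label{eq:rate}
|q_i-q_0|+|\dot q_i-\dot q_0|+\|\hat\Theta_i-\Theta_i\|_{C^1}\le c\,(1+t)^{-\kappa/\chi}.
\end{equation}
Given the leader, the network, the gains and $B>0$, one constant $c$ serves all followers with $\|\Theta_i\|_r\le B$ and $M_i\ge I_n/B$, and all initial states of the followers and controllers of norm at most $B$. For the leader (\ref{eq:explicit}), the exponent $\kappa/\chi$ equals $(r-1-n/2)/(n-1)$.
\end{Theorem}

\begin{Proof}
We omit the index $i$. The implied constants may depend on the leader, the network, the gains and $B$. Put $e=q-\bar q$, $\tilde\Theta=\hat\Theta-\Theta$ and $E=|e|+|\dot e|+|\ddot e|$. Between integer times,
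\begin{equation}\label{eq:error}
\dot e=-\alpha e+s+\epsilon,\qquad M\dot s=-(C+K)s+Y\tilde\Theta,\qquad\dot{\tilde\Theta}=-Y^*s .
\end{equation}

\emph{Step 1: consensus.} By Property 1, $V=\frac12s^TMs+\frac12\|\tilde\Theta\|_r^2$ satisfies $\dot V=-s^TKs$. The projection (\ref{eq:reset}) fixes $\Theta$, so it does not increase $V$. Hence $s$ and $\tilde\Theta$ are bounded and $s$ is square integrable. By (\ref{eq:error}) and Lemma~\ref{le:observer}, $e$ and $\dot e$ are bounded and square integrable. Since
\[
\dot q_r=\dot{\bar q}-\alpha e+\epsilon,\qquad\ddot q_r=\ddot{\bar q}-\alpha\dot e+\dot\epsilon,
\]
the operator $Y$, the torque and $\dot s$ are bounded as well. The vector field is Lipschitz on bounded sets by Property 2, so the solution exists for all $t\ge0$.

Let $\varrho_j=\max_{[j,j+1]}(|s|+|e|)+e^{-\lambda_0j}$. For a bounded Lipschitz function on a unit interval, the cube of the maximum modulus is at most a constant times the integral of the square. Therefore $\sum_j\varrho_j^3\lesssim1$.

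Let $\bar Y=Y(\bar q,\dot{\bar q},\ddot{\bar q},\dot{\bar q})$ and $g=M(\bar q)^{-1}\bar Y\tilde\Theta$. On $[j,j+1)$, the function $g$ is Lipschitz, uniformly in $j$, and $|\dot s-g|\lesssim\varrho_j$. Averaging over a subinterval of length $\Delta\le1$ gives $|g|\lesssim\Delta+\varrho_j/\Delta$. With $\Delta=\min\{1,\varrho_j^{1/2}\}$, we get $|g|+|\dot s|\lesssim\varrho_j^{1/2}$. Since $\ddot e=-\alpha\dot e+\dot s+\dot\epsilon$, it follows that
\begin{equation}\label{eq:summable}
\sum_j\ \sup_{[j,j+1)}E^6\lesssim1 .
\end{equation}
This proves (\ref{eq:consensus}).

\emph{Step 2: accurate tracking gives an accurate model.} Call an integer $j$ \emph{$D$-good} if $[0,j]$ contains an interval $\cI$ of length $c_0D^\chi$ on which $E\le\delta/D$. Then (\ref{eq:close}) holds on $\cI$. For every integer $l\ge j$, the projection (\ref{eq:reset}) makes $\cT_q\tilde\Theta(l)$ vanish almost everywhere on $\cI$. By (\ref{eq:sampling}), $\|\tilde\Theta(l)\|_1\lesssim D^{1-r}$. By (\ref{eq:interp}),
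\begin{equation}\label{eq:model}
\|\tilde\Theta(l)\|_{C^1}\lesssim D^{-\kappa},\qquad l\ge j .
\end{equation}

\emph{Step 3: an accurate model gives accurate tracking.} Let $j$ be $D$-good and $l\ge j$. On $[l,l+1)$, put
\[
W=\tfrac12s^TMs+\tfrac12\|\tilde\Theta-\tilde\Theta(l)\|_r^2 .
\]
By (\ref{eq:error}), (\ref{eq:model}) and Property 2,
\begin{equation}\label{eq:Wdot}
\dot W=-s^TKs+s^TY\tilde\Theta(l)\le-\tfrac12s^TKs+O(D^{-2\kappa}).
\end{equation}
Let $w_l$ be the value of $\frac12s^TMs$ at time $l$, and let $z_l=\int_l^{l+1}|s|^2dt$. Integrating (\ref{eq:Wdot}) gives
\[
w_{l+1}\le w_l-\tfrac12\lambda_{\min}(K)z_l+O(D^{-2\kappa}).
\]
Moreover, $\|\tilde\Theta-\tilde\Theta(l)\|_r^2\lesssim z_l$ throughout the interval, and $|s|^2\le z_l$ at some point of it. At that point $W\lesssim z_l$, so (\ref{eq:Wdot}) also gives $w_{l+1}\lesssim z_l+D^{-2\kappa}$. Eliminating $z_l$, we obtain $(1+c_3)w_{l+1}\le w_l+O(D^{-2\kappa})$ with $c_3>0$.

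We iterate this inequality and use $W\le w_l+O(D^{-2\kappa})$ together with (\ref{eq:model}). This bounds $|s|+\|\tilde\Theta\|_{C^1}$, and (\ref{eq:error}) then bounds $\dot s$ and $E$. The result is
\begin{equation}\label{eq:decay}
E(t)+\|\tilde\Theta(t)\|_{C^1}\le c_4\big(D^{-\kappa}+e^{-\lambda_1(t-j)}\big),\qquad t\ge j,
\end{equation}
where $c_4,\lambda_1>0$ do not depend on $D$ or $j$.

\emph{Step 4: iteration.} Since $\kappa>1$, there is $D_0$ such that $2c_4D^{-\kappa}\le\delta/(2D)$ for all $D\ge D_0$. By (\ref{eq:summable}), $E$ exceeds $\delta/D_0$ on only boundedly many unit intervals. Hence some integer $j_0\lesssim1$ is $D_0$-good.

If $j$ is $D$-good and $D\ge D_0$, then (\ref{eq:decay}) gives
\begin{equation}\label{eq:level}
E(t)+\|\tilde\Theta(t)\|_{C^1}\le2c_4D^{-\kappa}\le\frac{\delta}{2D}
\end{equation}
for $t\ge j+(\kappa/\lambda_1)\log D$. So some integer not larger than $j+O(D^\chi)$ is $2D$-good. Summing a geometric series, we find $c_5$ such that (\ref{eq:level}) holds for all $t\ge c_5D^\chi$ and all $D\in\{D_0,2D_0,4D_0,\ldots\}$. For $t\ge c_5D_0^\chi$, the largest admissible $D$ gives (\ref{eq:rate}), because $q_0-\bar q$ decays exponentially. For smaller $t$, (\ref{eq:rate}) follows from the bounds of Step 1.
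\end{Proof}

\begin{Remark}
The recorded data are needed only for the rate. Without (\ref{eq:reset}), Step 1 still gives $\bar Y\tilde\Theta\to0$ and $\dot{\tilde\Theta}\to0$. Applying (\ref{eq:sampling}) with $q=\bar q$ to $\tilde\Theta(t)$ on $[t,t+c_0D^\chi]$ gives $\limsup\|\tilde\Theta(t)\|_1\lesssim D^{1-r}$ for every $D$. By (\ref{eq:interp}), (\ref{eq:learning}) still holds.
\end{Remark}

Suppose next that $\Theta_i\in\cH_D$ for a known $D$. We then take $\hat\Theta_i\in\cH_D$, drop (\ref{eq:reset}), and replace (\ref{eq:update}) by
\begin{equation}\label{eq:finitelaw}
\dot{\hat\Theta}_i=-\gamma Y_i^*s_i,\qquad\gamma=\frac{D^{1-\chi}}{\log p},
\end{equation}
where the adjoint is now taken in $(\cH_D,\|\cdot\|_1)$. This is exactly the control law of \cite{LiuHuang}, with an adaptation gain that is diagonal in the real Fourier basis.

\begin{Theorem}\label{th:finite}
Let Assumptions \ref{as:leader} to \ref{as:sweep} hold, and let $\Theta_i\in\cH_D$. Along every solution of (\ref{eq:plant}), (\ref{eq:observer}), (\ref{eq:control}), (\ref{eq:finitelaw}), the errors $q_i-q_0$, $\dot q_i-\dot q_0$ and $\hat\Theta_i-\Theta_i$ are $O(e^{-\lambda t})$, where
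\[
\lambda=\frac{c}{D^{\chi+1}\log p}.
\]
Here $c>0$ depends only on the leader, the network, $K_i,\alpha,\mu_1,\mu_2$ and a bound on $\|M_i\|_{C^1}$. The factor in front of $e^{-\lambda t}$ may depend on $D$ and on the solution. For the leader (\ref{eq:explicit}), $\lambda\asymp1/(p\log p)$.
\end{Theorem}

\begin{Proof}
Let bars denote evaluation along $\bar q$. We first consider the linear system
\begin{equation}\label{eq:linear}
\bar M\dot s=-(\bar C+K)s+\bar Y\theta,\qquad\dot\theta=-\gamma\bar Y^*s .
\end{equation}
The function $V=\frac12s^T\bar Ms+\frac1{2\gamma}\|\theta\|_1^2$ satisfies $\dot V=-s^TKs$. Let $\cI=[t_0,t_0+T]$ with $T=3c_0D^\chi$, so that $\gamma T\asymp D/\log p$. Let $\|\cdot\|$ be the norm of $L^2(\cI)$. By (\ref{eq:frame}), the map $\theta\mapsto\bar Y\theta$ from $\cH_D$ to $L^2(\cI)$ has norm $O(\sqrt T)$. So does its adjoint $s\mapsto\int_\cI\bar Y^*s\,dt$. We claim that
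\begin{equation}\label{eq:volterra}
w(t)=\bar Y(t)\int_{t_0}^t\bar Y^*s\,dt'\qquad\text{satisfies}\qquad\|w\|\lesssim T\log p\,\|s\| .
\end{equation}

We use the dyadic argument of Rademacher and Menshov. Bisect $\cI$ repeatedly, $\lceil\log_2p\rceil$ times. At each level, collect the pairs $t'<t$ that are first separated at that level. They form rectangles with disjoint sides in $t$ and disjoint sides in $t'$. The operator on each rectangle has norm $O(T)$, and hence so does the operator of the whole level. The remaining pairs lie in disjoint intervals of length at most $T/p$. By the Cauchy-Schwarz inequality, $|\bar Y(t)\bar Y^*(t')|\lesssim p$, so these pairs also contribute $O(T)$. This proves (\ref{eq:volterra}).

Put $\theta_0=\theta(t_0)$ and $y=\bar Y\theta_0$. By Lemma~\ref{le:upper}, $\|y\|\lesssim\sqrt T\|\theta_0\|_1$ and $\|\dot y\|\lesssim D\sqrt T\|\theta_0\|_1$. By (\ref{eq:linear}),
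\[
y=\bar M\dot s+(\bar C+K)s+\gamma w .
\]
Let $\varphi$ be the piecewise linear function that equals $1$ on the middle third of $\cI$ and $0$ at its endpoints. Multiply the last equation by $\varphi y^T$ and integrate by parts. Using (\ref{eq:frame}) on the middle third, we get
\[
T\|\theta_0\|_1^2\lesssim\int_\cI\varphi|y|^2dt\lesssim(\|y\|+\|\dot y\|)\|s\|+\gamma\|y\|\|w\|\lesssim D\sqrt T\,\|\theta_0\|_1\|s\| .
\]
Since also $\|\theta(t)-\theta_0\|_1\lesssim\gamma\sqrt T\|s\|$, we have $\|\theta(t)\|_1\lesssim D\|s\|/\sqrt T$ throughout $\cI$. Choose $t\in\cI$ with $|s(t)|\le\|s\|$. Then
\[
V(t_0+T)\le V(t)\lesssim D\log p\,\|s\|^2\lesssim D\log p\,\big(V(t_0)-V(t_0+T)\big).
\]
Hence (\ref{eq:linear}) is uniformly exponentially stable, with a rate $\gtrsim1/(TD\log p)$.

For the nonlinear closed loop, Step 1 of the proof of Theorem~\ref{th:main} applies, with constants that may depend on $D$, and gives $e,\dot e\to0$. Thus $(s,\tilde\Theta)$ solves a homogeneous linear system whose matrix differs from that of (\ref{eq:linear}) by a term tending to zero. By Gronwall's inequality, it decays at no less than half the rate just found. Decrease $c$ so that $\lambda$ is also below $\alpha$, $\lambda_0$ and the decay rate of $q_0-\bar q$. The first equation of (\ref{eq:error}) then gives the claim for the tracking errors.
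\end{Proof}

Our last theorem gives the matching limitations.

\begin{Theorem}\label{th:lower}
(a) Let $\Theta\in\cH^r$ and $\varepsilon>0$. Let $(q,\tau)$ solve (\ref{eq:plant}) on $[0,t]$ with $|\dot q|\le v_{\max}$, under any control law. Then there is $\Theta'$, with the same inertia matrix, for which $(q,\tau)$ also solves (\ref{eq:plant}) and
\[
\|\Theta'-\Theta\|_r\le\varepsilon,\qquad\|\Theta'-\Theta\|_{C^1}\ge c\,\varepsilon\,(1+v_{\max}t)^{-\kappa/(n-1)} .
\]
Here $c>0$ depends only on $n$ and $r$.

(b) Let $M\ge k_mI_n$ with $k_m>0$. Take any $C^2$ reference, any model with $p$ parameters, and any gain matrix in place of $\gamma$. Then the exponential decay rate of the linearized system (\ref{eq:linear}) is at most $\mathrm{tr}(K)/(k_m(n+p))$.

(c) Let a leader satisfy Assumption~\ref{as:leader}, and suppose that no nonzero smooth $\Theta\in\cH^r$ has $\cT_{\bar q}\Theta\equiv0$. Then Assumption~\ref{as:acc} holds and $m\ge2\lceil n/2\rceil+2$. If $\omega=0$, then $m\ge2n$.
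\end{Theorem}

\begin{Proof}
(a) For $\rho\le1$, the $\rho$-neighborhood in $\TT^n$ of a curve of length at most $v_{\max}t$ has volume $O((1+v_{\max}t)\rho^{n-1})$. Hence the motion misses a ball with some center $x_0$ and radius $\rho\asymp(1+v_{\max}t)^{-1/(n-1)}$. Fix a nonzero smooth function $\psi$ supported in the open unit ball, and put
\[
\psi_\rho(x)=\rho^{\,r-n/2}\,\psi\big((x-x_0)/\rho\big).
\]
Then $\|\psi_\rho\|_r\lesssim1$ and $\max|\nabla\psi_\rho|\asymp\rho^\kappa$, while $\nabla\psi_\rho$ vanishes along the motion. To obtain $\Theta'$, add a small fixed multiple of $\varepsilon\psi_\rho$ to $U$ and subtract the mean.

(b) The trace of the system matrix is $-\mathrm{tr}(\bar M^{-1}\bar C)-\mathrm{tr}(\bar M^{-1}K)$. By Property 1, the first term is the derivative of the bounded function $-\frac12\log\det\bar M$. By Liouville's formula, the transition matrix has determinant at least $c\exp(-t\,\mathrm{tr}(K)/k_m)$ for some $c>0$. Its norm is at least the $(n+p)$th root of this number.

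(c) If $u^T\ddot h\equiv0$ for some $u\ne0$, then $\Theta=(uu^T,0)$ has $\cT_{\bar q}\Theta\equiv0$. So Assumption~\ref{as:acc} holds, and the number $d$ of distinct positive frequencies of $h$ satisfies $2d\ge n$. Each such frequency gives two eigenvalues of $S$. If $\omega\ne0$, then $0$ is also an eigenvalue of multiplicity at least two, so $m\ge2d+2$. If $\omega=0$ and $d<n$, the motion lies in a smooth image of $\TT^d$, which is compact and has measure zero. It then misses a ball, and the potential constructed in (a) contradicts the hypothesis. Thus $\omega=0$ implies $m\ge2n\ge2\lceil n/2\rceil+2$.
\end{Proof}

\begin{Remark}
In part (a), the pairs $\Theta$ and $\Theta'$ produce the same record up to time $t$. Any estimate computed from that record misses one of them by at least half their distance. Since the constant in (\ref{eq:rate}) is uniform, the best worst-case $C^1$ error at bounded speed is of exact order $t^{-\kappa/(n-1)}$, and following (\ref{eq:explicit}) attains it. Even an experiment designed online from the data gains at most a constant factor. This optimality concerns the learning error only. We claim no lower bound for the tracking error. Part (c) shows that (\ref{eq:explicit}) has the least possible order, and that for $n\ge4$ this order can be attained only with a ramp.
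\end{Remark}

\section{An Example}

Consider the four two-link manipulators and the switching network in the example of \cite{LiuHuang}. Their inertia matrices are affine in $\cos x_2$, and their potentials are combinations of $\sin x_1$ and $\sin(x_1+x_2)$. Thus they belong to $\cH_1$. Now add to each of them an arbitrary unknown element of $\cH^r$, $r\ge4$, that keeps the inertia matrix positive definite. Such a term may describe a cogging potential or an angle dependent transmission inertia. The five-parameter regressor of \cite{LiuHuang} then no longer applies.

The leader signal in that example satisfies $q_{01}-q_{02}=2\sin t$. It stays in the strip $|x_1-x_2|\le2$ of $\TT^2$, so it cannot reveal a potential supported outside the strip. We keep its matrix $S$ and change only the output matrix and the initial state:
\[
S=\begin{pmatrix}0&1&0&0\\0&0&0&0\\0&0&0&1\\0&0&-1&0\end{pmatrix},\qquad
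C_0=\begin{pmatrix}\sqrt2&0&0&1\\5&0&1&0\end{pmatrix},\qquad v(0)=\mathrm{col}(0,1,0,1).
\]
This gives
\[
q_0(t)=\mathrm{col}\big(\sqrt2\,t+\cos t,\ 5t+\sin t\big),
\]
which is (\ref{eq:explicit}) for $n=2$. Here $\chi=1$ and $\kappa=r-2$. By Theorem~\ref{th:main}, for any positive gains, each manipulator tracks the leader and recovers $M_i$, $\nabla M_i$ and $\nabla U_i$ on the whole torus, with errors $O(t^{-(r-2)})$. By Theorem~\ref{th:lower}(a), no motion of bounded speed gives a better worst-case exponent for this recovery. If the added terms have degree at most $D$, then $p=4(2D+1)^2-1$, and the law (\ref{eq:finitelaw}) with $\gamma=1/\log p$ converges at an exponential rate of order at least $1/(p\log p)$.

\section{Conclusion}

For EL systems of class $H^r$ on the torus, leader-following consensus over jointly connected directed networks does not require a finite parameterization. A suitable ramp with $\lceil n/2\rceil$ sinusoids excites the models of all degrees with a common condition number. By following it, each agent learns its whole Lagrangian at the best worst-case rate possible at bounded speed. The law that attains this rate is infinite dimensional and uses exact recorded data. Closed-loop rates under measurement noise, and configuration spaces with joint limits, are not treated here.

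\section*{Appendix}

Let the real numbers $\lambda_l$ be separated modulo $1$ by at least $\Delta>0$. The Montgomery-Vaughan inequality \cite{MontgomeryVaughan} states that
\[
\Big|\sum_{l\ne l'}\frac{z_l\overline{z_{l'}}}{\sin\pi(\lambda_l-\lambda_{l'})}\Big|\le\frac1\Delta\sum_l|z_l|^2
\]
for all complex $z_l$. Expanding the square and summing the geometric series gives, when $j$ runs over any $R$ consecutive integers,
\begin{equation}\label{eq:MV}
\Big|\sum_j\Big|\sum_lz_le^{2\pi\ii j\lambda_l}\Big|^2-R\sum_l|z_l|^2\Big|\le\frac1\Delta\sum_l|z_l|^2 .
\end{equation}

Since $r-1>n/2$, the Sobolev inequality, rescaled to a cube $Q$ of side $2\pi/D$, reads
\begin{equation}\label{eq:sobolev}
D^{-n}\max_Q|f|^2\lesssim\int_Q\Big(|f|^2+D^{2-2r}|\nabla^{r-1}f|^2\Big)dx .
\end{equation}

Finally, applying the Cauchy-Schwarz inequality separately to the Fourier modes with $|k|_\infty\le D$ and with $|k|_\infty>D$ gives
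\begin{equation}\label{eq:interp}
\|\Theta\|_{C^1}\lesssim D^{n/2}\|\Theta\|_1+D^{-\kappa}\|\Theta\|_r .
\end{equation}

\begin{thebibliography}{99}

\bibitem{Boffi} N. M. Boffi, S. Tu, and J.-J. Slotine, ``Nonparametric adaptive control and prediction: theory and randomized algorithms,'' arXiv:2106.03589.

\bibitem{BoydSastry} S. Boyd and S. S. Sastry, ``Necessary and sufficient conditions for parameter convergence in adaptive control,'' \emph{Automatica}, vol. 22, no. 6, pp. 629--639, 1986.

\bibitem{CaiHuang14} H. Cai and J. Huang, ``Leader-following consensus of multiple uncertain Euler-Lagrange systems under switching network topology,'' \emph{Int. J. General Systems}, vol. 43, 2014.

\bibitem{CaiHuang16} H. Cai and J. Huang, ``The leader-following consensus for multiple uncertain Euler-Lagrange systems with an adaptive distributed observer,'' \emph{IEEE Trans. Automatic Control}, vol. 61, 2016.

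\bibitem{ChenLiuHuang} Y. Chen, T. Liu, and J. Huang, ``Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems,'' arXiv:2602.07975.

\bibitem{Chowdhary} G. Chowdhary and E. Johnson, ``Concurrent learning for convergence in adaptive control without persistency of excitation,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2010.

\bibitem{ChungSlotine} S.-J. Chung and J.-J. E. Slotine, ``Cooperative robot control and concurrent synchronization of Lagrangian systems,'' \emph{IEEE Trans. Robotics}, vol. 25, 2009.

\bibitem{Culbertson} P. Culbertson, J.-J. Slotine, and M. Schwager, ``Decentralized adaptive control for collaborative manipulation of rigid bodies,'' arXiv:2005.03153.

\bibitem{Ehler} M. Ehler and K. Gr\"ochenig, ``$t$-design curves and mobile sampling on the sphere,'' \emph{Forum of Mathematics, Sigma}, vol. 11, 2023.

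\bibitem{LinKan} J.-S. Lin and I. Kanellakopoulos, ``Nonlinearities enhance parameter convergence in output-feedback systems,'' \emph{IEEE Trans. Automatic Control}, vol. 43, 1998.

\bibitem{LiuHuang} T. Liu and J. Huang, ``Adaptive leader-following consensus for uncertain Euler-Lagrange systems under directed switching networks,'' arXiv:1604.07261.

\bibitem{Loria} A. Lor\'ia, E. Panteley, D. Popovi\'c, and A. R. Teel, ``Persistency of excitation for uniform convergence in nonlinear control systems,'' arXiv:math/0301335.

\bibitem{MeiRenMa} J. Mei, W. Ren, and G. Ma, ``Distributed coordinated tracking with a dynamic leader for multiple Euler-Lagrange systems,'' \emph{IEEE Trans. Automatic Control}, vol. 56, 2011.

\bibitem{MontgomeryVaughan} H. L. Montgomery and R. C. Vaughan, ``Hilbert's inequality,'' \emph{J. London Math. Soc. (2)}, vol. 8, pp. 73--82, 1974.

\bibitem{Narcowich} F. J. Narcowich, J. D. Ward, and H. Wendland, ``Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting,'' \emph{Math. Comp.}, vol. 74, 2005.

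\bibitem{Offen} C. Offen, ``Machine learning of continuous and discrete variational ODEs with convergence guarantee and uncertainty quantification,'' preprint, 2024.

\bibitem{SlotineLi} J.-J. E. Slotine and W. Li, ``On the adaptive control of robot manipulators,'' \emph{Int. J. Robotics Research}, vol. 6, 1987.

\bibitem{SuHuang} Y. Su and J. Huang, ``Cooperative output regulation with application to multi-agent consensus under switching network,'' \emph{IEEE Trans. Systems, Man, and Cybernetics, Part B}, vol. 42, 2012.

\bibitem{Swevers} J. Swevers, C. Ganseman, D. B. T\"ukel, J. De Schutter, and H. Van Brussel, ``Optimal robot excitation and identification,'' \emph{IEEE Trans. Robotics and Automation}, vol. 13, 1997.

\bibitem{WangHill} C. Wang and D. J. Hill, ``Learning from neural control,'' \emph{IEEE Trans. Neural Networks}, vol. 17, 2006.

\bibitem{WangHuang} S. Wang and J. Huang, ``Adaptive leader-following consensus for multiple Euler-Lagrange systems with an uncertain leader system,'' arXiv:1909.07851.

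\bibitem{Wensing} P. M. Wensing, G. Niemeyer, and J.-J. E. Slotine, ``Observability in inertial parameter identification,'' arXiv:1711.03896.

\end{thebibliography}

\end{document}
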